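# Convex envelopes through changes of variables (and the reflection groups behind them)

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several convex envelopes can be computed because one substitution $t=F(x)$, such as $t_i=x_i^2$, turns the minimization of $f$ plus any linear term into a convex problem in $t$. We determine the structure of these substitutions when $f$ and $F:\mathbb R^n\to\mathbb R^n$ are real analytic, $t$ ranges over a full-dimensional convex set, and some strictly convex, coercive analytic function is constant on the fibers of $F$. No symmetry is assumed. Nevertheless, the feasible fibers must be translated orbits of one finite reflection group, and $f$ must be a convex function of $F$ plus a linear function. Conversely, every finite reflection group arises from a polynomial substitution. Separable problems correspond to sign changes, and the other groups give new classes of polynomial problems whose envelopes are values of convex programs. Finally, for block-separable problems built from a fixed proper polynomial map with rational coefficients, either the substitution delivers every envelope or evaluating envelopes is NP-hard.

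**Keywords** Convex envelopes · Hidden convexity · Separable functions · Reflection groups · Polynomial programming

## 1 Introduction

The convex envelope $Conv_{f,X}$ is the largest convex underestimator of a function $f$ over a region $X$, so it gives the strongest convex relaxation of $f$ available to a branch-and-bound method. We set it equal to $+\infty$ outside $conv(X)$. For continuous $f$ and compact $X$,

$$Conv_{f,X}(x)=\sup_{\alpha\in\mathbb R^n}\Big\{\alpha^\top x+\min_{y\in X}\,[f(y)-\alpha^\top y]\Big\}.\tag{1}$$

Locatelli [1] stresses that an efficient computation therefore requires the inner problem to be tractable for *every* linear term. He derives the envelope when $f=h\circ F$ and $X=F^{-1}(T)$, with $h$ and $T$ convex and

$$F(x)=(f_1(x_1),\dots,f_n(x_n)),\tag{2}$$

where each $f_i$ is differentiable, strictly convex and coercive. The derivation rests on the hidden convexity of the inner problem in the variables $t=F(x)$ [2, 3]. He asks for further classes to which his technique applies.

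This leads to the question studied here: which changes of variables can take the place of (2)? Let $F$ be continuous with compact fibers $F^{-1}(t)$, let $T\subseteq F(\mathbb R^n)$ be convex, and let $X=F^{-1}(T)$. The inner problem in (1) is the minimization over $T$ of

$$v_\alpha(t)=\min\{f(x)-\alpha^\top x:\ F(x)=t\}.$$

We say that $F$ *convexifies $f$ over $X$* if $v_\alpha$ is convex on $T$ for every $\alpha$. We call $F$ *convexifying* if $F(\mathbb R^n)$ is convex and $F$ convexifies the null function over $\mathbb R^n$.

Earlier work mostly fixes the map or gives sufficient conditions. Chancelier and De Lara [4] characterize the convexity of $v_\alpha$ for quadratic $f$ and the coordinatewise square. Chandrasekaran et al. [5] obtain convex reformulations from continuous selections of optimizers of the Lagrangian. For quadratic data, Wang and Kılınç-Karzan [6, 7] study when the semidefinite relaxation gives the envelope.

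A second line of work starts from a given linear symmetry group. Sorting the coordinates convexifies permutation-invariant problems [8], and the underlying majorization theory extends to reflection groups and to eigenvalues [9, 10]. These substitutions are not differentiable. The closest converse known to us is due to Steerneman [11]: a finite orthogonal group whose majorization order is a group-induced cone order is a reflection group. There the linear group is part of the hypothesis.

We start from an analytic map and no group, and prove the following.

- Under Assumption 2.1, if $F$ convexifies a single analytic function $f$ over $X$, then the fibers in $X$ are translated orbits of a finite reflection group. Moreover, $f$ has the form $h\circ F$ used in [1], up to a linear term.
- If, in addition, a linear combination of the components of $F$ is strongly convex with its minimizer in $X$, then these fibers are vertex sets of boxes, as for (2).
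- For every finite reflection group there is a convexifying *polynomial* map whose fibers are its orbits.
- If a proper polynomial map with rational coefficients is not convexifying, then envelopes of the associated block-separable problems are NP-hard to evaluate.

The first two results are proved in Sect. 2, the third in Sect. 3 and the last in Sect. 4.

## 2 Analytic changes of variables

### 2.1 The envelope and the structure theorem

We denote the convex hull of a fiber and its support function by

$$P_t=conv(F^{-1}(t)),\qquad H(t,\alpha)=\max\{\alpha^\top x:\ F(x)=t\}.$$

The following elementary observation holds for every continuous $F:\mathbb R^n\to\mathbb R^k$ with compact fibers.

**Proposition 2.1** *If $F$ convexifies some continuous function over $X$, then $H(\cdot,\alpha)$ is concave on $T$ for every $\alpha$. Conversely, assume this concavity. Then $\mathcal K=\{(x,t): t\in T,\ x\in P_t\}$ is convex. Moreover, $F$ convexifies every $f(x)=h(F(x))+\beta^\top x$ with $h$ convex on $T$, and*

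$$Conv_{f,X}(x)=\beta^\top x+\inf\{h(t):\ (x,t)\in\mathcal K\}.\tag{3}$$

*Proof* Since fibers are compact, $v_{R\alpha}(t)/R\to-H(t,\alpha)$ as $R\to\infty$. This gives the first claim.

For the converse, $\mathcal K$ is defined by $t\in T$ and the convex constraints $\alpha^\top x\le H(t,\alpha)$. Also $v_\alpha=h-H(\cdot,\alpha-\beta)$ is convex. The right-hand side of (3) is convex, and the choice $t=F(x)$ shows that it underestimates $f$. If $(x,t)\in\mathcal K$, then $x$ is a convex combination of points of $X$ at which $h\circ F$ equals $h(t)$. Hence $Conv_{f,X}(x)\le\beta^\top x+h(t)$. □

For the map (2), the condition $x\in P_t$ reads $F(x)\le t$, and (3) is the primal form of [1, Theorem 4.1].

**Assumption 2.1** We require that:

- $F:\mathbb R^n\to\mathbb R^n$ and $f:\mathbb R^n\to\mathbb R$ are real analytic;
- some strictly convex, coercive, real analytic function $\rho$ is constant on every fiber of $F$;
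- $T\subseteq F(\mathbb R^n)$ is convex and has nonempty interior $\Omega$.

**Remark 2.1** For (2) with analytic $f_i$ one can take $\rho=\sum_i f_i$. In general, the existence of $\rho$ implies that fibers are compact and that $F^{-1}(t)$ is exactly the set of extreme points of $P_t$.

A *reflection* is a linear involution whose fixed space is a hyperplane. A *finite reflection group* $W$ is a finite, possibly trivial, group generated by reflections. It becomes orthogonal after a linear change of coordinates. Its reflecting hyperplanes cut $\mathbb R^n$ into open cones, called chambers. The closure $\bar C$ of a chamber meets every orbit exactly once, and

$$\max_{w\in W}\alpha^\top wy=\alpha^\top y\qquad\text{for all }\alpha,y\in\bar C.\tag{4}$$

We refer to [12] for the standard facts about these groups.

**Theorem 2.1** *Under Assumption 2.1, $F$ convexifies $f$ over $X=F^{-1}(T)$ if and only if the following conditions hold.*

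*(i) There is a finite reflection group $W$ such that, for every $t\in T$,*

$$F^{-1}(t)=c(t)+W\,y(t)\qquad\text{for some }c(t)\in\mathbb R^n,\ y(t)\in\bar C.$$

*(ii) In coordinates where $W$ is orthogonal, let $\omega_1,\dots,\omega_p$ generate the cone $\bar C$. The finitely many functions*

$$H_{w,i}(t)=(w\omega_i)^\top c(t)+\omega_i^\top y(t),\qquad w\in W,\ i=1,\dots,p,$$

*are concave on $T$.*

*(iii) On $X$ we have $f(x)=h(F(x))+\beta^\top x$, with $\beta\in\mathbb R^n$ and $h$ convex on $T$.*

*In this case*

$$Conv_{f,X}(x)=\beta^\top x+\inf\{h(t):\ t\in T,\ (w\omega_i)^\top x\le H_{w,i}(t)\ \ \forall w,i\}.\tag{5}$$

For (2), $W$ is the group of sign changes and $c(t)$ is the center of the box $P_t$. This center may move with $t$, so $F$ itself need not have any affine symmetry.

### 2.2 Proof of the structure theorem

We use three published results.

- (Newman [13]) A homeomorphism of finite order of a connected manifold that is the identity on a nonempty open set is the identity.
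- (Uniform finiteness [14]) The fibers of an analytic map, restricted to a compact semianalytic set, have a bounded number of connected components.
- (Shannon [15]) A finite arrangement of linear hyperplanes whose normals span a space of dimension $\ell$ has a chamber with exactly $\ell$ facets.

In the next three lemmas, Assumption 2.1 holds and every $H(\cdot,\alpha)$ is concave on $T$.

**Lemma 2.1** *Every $t\in\Omega$ is a regular value of $F$. There are analytic maps $x_1,\dots,x_J$ on $\Omega$ such that the $x_j(t)$ are the distinct points of $F^{-1}(t)$. The normal cone $\mathcal N_j$ of $P_t$ at $x_j(t)$ does not depend on $t$.*

*Proof* Finite concave functions are continuous on $\Omega$, so the sets $P_t$ are locally uniformly bounded there. It follows that near each point of $\Omega$ the function $H(\cdot,\alpha)$ has Lipschitz constant $L\|\alpha\|$, with $L$ independent of $\alpha$. It also follows that the set $\Omega_0$ of regular values in $\Omega$ is open. It is nonempty by Sard's theorem.

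Near $t_0\in\Omega_0$ the fiber consists of finitely many analytic branches $x_j(t)$. All are vertices of $P_t$, with full-dimensional normal cones $\mathcal N_j(t)$. If $\alpha\in\mathcal N_j(t)$, then $\alpha^\top x_j(\cdot)$ touches $H(\cdot,\alpha)$ from below at $t$. Its gradient therefore equals every supergradient of $H(\cdot,\alpha)$ at $t$. Thus

$$\|Dx_j(t)^\top\alpha\|\le L\|\alpha\|\ \text{ on }\mathcal N_j(t),\qquad D(x_i-x_j)(t)^\top\alpha=0\ \text{ on }\mathcal N_i(t)\cap\mathcal N_j(t).\tag{6}$$

Suppose that $[x_i(t_0),x_j(t_0)]$ is an edge. It contains no other point of the fiber, so a perturbation of an exposing vector shows that $[x_i(t),x_j(t)]$ is an edge for $t$ near $t_0$. Its normal cone spans $(x_i-x_j)^\perp$. By (6), all partial derivatives of $x_i-x_j$ are parallel to $x_i-x_j$. Hence the direction of the edge is constant near $t_0$.

Consequently $\mathcal N_j(t)\subseteq\mathcal N_j(t_0)$ for all $j$ and all $t$ near $t_0$. Both families cover $\mathbb R^n$ and have disjoint interiors, so equality holds. On a connected component $\Omega_1$ of $\Omega_0$ we can therefore label the branches by their constant normal cones.

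Let $t_k\in\Omega_1$ converge to $t^*\in\Omega$. Along a subsequence, $x_j(t_k)\to x_j^*$ for every $j$. By continuity of $H$, the points $x_j^*$ have convex hull $P_{t^*}$, and by Remark 2.1 they exhaust $F^{-1}(t^*)$. Each $\mathcal N_j$ is a fixed full-dimensional cone, so (6) bounds $Dx_j(t_k)=DF(x_j(t_k))^{-1}$. Hence every $DF(x_j^*)$ is nonsingular and $t^*\in\Omega_1$. Since $\Omega$ is connected, $\Omega_1=\Omega$. □

Let $E$ contain one unit vector for each edge direction of the polytopes $P_t$, $t\in\Omega$. Let $V=span(E)$ and $\ell=\dim V$.

For $e\in E$, let $\sigma_e(x)$ be the other point of the line $x+\mathbb Re$ at which $\rho$ takes the value $\rho(x)$. If $x$ minimizes $\rho$ on this line, set $\sigma_e(x)=x$. Equivalently, $\sigma_e(x)$ is the unique $z\in x+\mathbb Re$ with

$$\rho(z)=\rho(x),\qquad \partial_e\rho(z)\,\partial_e\rho(x)\le0.\tag{7}$$

By (7) and coercivity, the involution $\sigma_e$ is continuous. Its fixed set is the graph of a continuous function over $e^\perp$. It exchanges the two connected sides of this graph, and it is analytic on each side by the implicit function theorem. The identity theorem now gives, for analytic $\varphi$,

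$$\varphi\circ\sigma_e=\varphi\ \text{ on a nonempty open set}\quad\Longrightarrow\quad\varphi\circ\sigma_e=\varphi\ \text{ on }\mathbb R^n.\tag{8}$$

Let $G$ be the group of homeomorphisms generated by the $\sigma_e$, $e\in E$.

**Lemma 2.2** *The group $G$ preserves $F$ and acts simply transitively on $F^{-1}(t)$ for $t\in\Omega$. The cones $\mathcal N_j$ are the closed chambers of the arrangement $\{e^\perp: e\in E\}$.*

*Proof* If $[x_i,x_j]$ is an edge with direction $e$, then $\sigma_e(x_i(t))=x_j(t)$. So $F\circ\sigma_e=F$ on the open set $x_i(\Omega)$, and everywhere by (8). The action on a fiber is transitive because the graph of a polytope is connected.

Suppose that $g\in G$ fixes $x_j(t)$. Since $F$ is injective near this point, $g$ is the identity near it. Take an open convex set $B=\{\rho<r\}$ containing the point. It is bounded, $G$-invariant and a union of fibers. By uniform finiteness, its finite fibers have at most $M$ points for some $M$.

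The map $F$ is a local diffeomorphism on a dense open set. By Sard's theorem, the points that lie in finite fibers are therefore dense. Hence $g^{M!}$ is the identity on $B$. By Newman's theorem so is $g$, and $r$ can be arbitrarily large. This proves simple transitivity.

In particular, $x_j-\sigma_e(x_j)$ is a nonzero multiple of $e$ for all $j$ and all $e\in E$. For $\alpha\in int(\mathcal N_j)$ we have

$$\alpha^\top(x_j-\sigma_e(x_j))>0.\tag{9}$$

Thus $int(\mathcal N_j)$ meets no hyperplane of the arrangement. Each facet of $\mathcal N_j$ lies in one of these hyperplanes, so $\mathcal N_j$ is a closed chamber. □

The maps in $G$ may be nonlinear. The next lemma shows that they act linearly on each orbit, around its centroid. Planar polygons whose vertices are paired along prescribed directions were studied in [16], and the linear conditions used below are of the type introduced in [17].

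**Lemma 2.3** *There is a faithful linear representation $\pi$ of $G$ on $V$ such that each $\pi(\sigma_e)$ is a reflection along $e$ and*

$$g(x)=\bar x+\pi(g)(x-\bar x),\qquad\text{where }\ \bar x=\frac1{|G|}\sum_{g'\in G}g'(x),$$

*for all $g\in G$ and $x\in\mathbb R^n$.*

*Proof* Let $\mathcal Z$ be the vector space of maps $z:G\to V$ such that

$$\sum_g z(g)=0,\qquad z(\sigma_eg)-z(g)\in\mathbb Re\quad\forall e\in E,\ g\in G.$$

For each $x$ it contains the map $z_x(g)=g(x)-\bar x$. The group acts linearly on $\mathcal Z$ by $(R_gz)(g')=z(g'g)$.

We claim that $\dim\mathcal Z\le\ell$. Fix $t\in\Omega$. By Lemma 2.2 and Shannon's theorem, some vertex $x_0$ of $P_t$ has exactly $\ell$ edges. Their directions $e_1,\dots,e_\ell$ form a basis of $V$. Identify $g\in G$ with the vertex $g(x_0)$. It suffices to show that the $\ell$ scalar equations $z(\sigma_{e_i}(x_0))=z(x_0)$ force $z$ to be constant, and hence zero.

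Choose $\alpha_0$ interior to the normal cone at $x_0$, and treat the vertices in decreasing order of $\alpha_0^\top x$. Let $x$ be neither $x_0$ nor a neighbor of $x_0$. Its chamber is then separated from that of $x_0$ by at least two hyperplanes $e^\perp$ and $e'^\perp$. By (9), both $\sigma_e(x)$ and $\sigma_{e'}(x)$ have a larger $\alpha_0$-value than $x$. By induction, $z$ equals $z(x_0)$ at both. Hence

$$z(x)-z(x_0)\in\mathbb Re\cap\mathbb Re'=\{0\},$$

which proves the claim.

The evaluation map $\mathcal Z\to V$, $z\mapsto z(\mathrm{id})$, sends $R_gz_{x_0}$ to $g(x_0)-\bar x_0$. These vectors span $V$, so evaluation is an isomorphism. Let $\pi$ be the action $R$ transported to $V$. Then $z(g)=\pi(g)z(\mathrm{id})$ for all $z\in\mathcal Z$, and the choice $z=z_x$ gives the stated formula.

The representation is faithful by simple transitivity. Finally, $\pi(\sigma_e)$ is a nontrivial involution and $\pi(\sigma_e)-I$ has range in $\mathbb Re$. So it is a reflection along $e$. □

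*Proof of Theorem 2.1* Suppose that (i) holds. Every $\alpha$ can be written as $w\sum_i\lambda_i\omega_i$ with $\lambda\ge0$. By (4), $H(t,\alpha)=\sum_i\lambda_iH_{w,i}(t)$. Hence, given (i), condition (ii) is equivalent to the concavity of all $H(\cdot,\alpha)$. Sufficiency and formula (5) now follow from Proposition 2.1.

For necessity, Proposition 2.1 gives this concavity, so it remains to prove (i) and (iii). Let $W=\pi(G)$, extended by the identity on a complement of $V$. Lemmas 2.2 and 2.3 give (i) for $t\in\Omega$.

For any other $t\in T$, take $t'\in\Omega$ and set $t_\varepsilon=(1-\varepsilon)t+\varepsilon t'\in\Omega$. A supergradient at $t'$ bounds each $H(t_\varepsilon,\alpha)$ from above, so the sets $P_{t_\varepsilon}$ are uniformly bounded. Along a sequence $\varepsilon\to0$, their vertex sets converge to a $G$-orbit $O\subseteq F^{-1}(t)$. Concavity gives $P_{t_\varepsilon}\supseteq(1-\varepsilon)P_t+\varepsilon P_{t'}$, so $conv(O)=P_t$. By Remark 2.1, $O=F^{-1}(t)$, and Lemma 2.3 gives (i).

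To prove (iii), take an edge $[x_i,x_j]$ with direction $e$ and write

$$x_i(t)-x_j(t)=\lambda(t)e,\qquad f(x_i(t))-f(x_j(t))=\lambda(t)\theta(t),\qquad\lambda(t)\neq0.$$

Fix $t_0\in\Omega$ and let $\alpha_1$ expose this edge. For $\alpha=\theta(t_0)e+R\alpha_1$ with $R$ large, both endpoints attain $v_\alpha(t_0)$. The two corresponding branches touch the convex function $v_\alpha$ from above at $t_0$, so their gradients agree there. Their difference is $\lambda(t)(\theta(t)-\theta(t_0))$, whence $\nabla\theta(t_0)=0$.

So $\theta$ is a constant $\theta_e$. By (8), $f(x)-\theta_e\,e^\top x$ is invariant under $\sigma_e$. Choose $\beta$ with $\beta^\top e_i=\theta_{e_i}$ for the basis $e_1,\dots,e_\ell$ of Lemma 2.3. The edges at a vertex of the convex hull of a free $W$-orbit correspond to the simple reflections, which generate $W$. Hence the $\sigma_{e_i}$ generate $G$, and $f(x)-\beta^\top x$ is $G$-invariant. On $X$ it therefore equals $v_\beta(F(x))$, and we take $h=v_\beta$. □

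### 2.3 A case where the fibers must be boxes

The next result explains why no group other than sign changes is seen with quadratic maps.

**Corollary 2.1** *Let Assumption 2.1 hold and let $F$ convexify $f$ over $X$. Suppose that $\rho$ is a linear combination of the components of $F$, that its minimizer $x^*$ belongs to $X$, and that $\nabla^2\rho(x^*)\succ0$. Then, in suitable linear coordinates,*

$$F^{-1}(t)=\prod_{i=1}^n\{a_i(t),b_i(t)\}\qquad\forall t\in T,$$

*where $a_i\le b_i$, each $a_i$ is convex and each $b_i$ is concave.*

*Proof* Normalize so that $x^*=0$, $F(0)=0$ and $\rho(x)=\|x\|^2+o(\|x\|^2)$. Let $K=Ker(DF(0))$. Let $\Pi$ be the orthogonal projection onto the orthogonal complement of the range of $DF(0)$, and let $Q$ be the quadratic part of $\Pi F$.

For $t\in T$ and small $\varepsilon$, choose $x_\varepsilon$ with $F(x_\varepsilon)=\varepsilon^2t$. Then $\rho(x_\varepsilon)=O(\varepsilon^2)$, so $x_\varepsilon/\varepsilon$ has a limit point $z$. It satisfies $z\in K$ and $Q(z)=\Pi t$. Thus $Q(K)$ has nonempty interior in a space of dimension $\dim K$.

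By (7), $\sigma_e(\varepsilon z)/\varepsilon$ tends to the orthogonal reflection of $z$ along $e$. Since $F\circ\sigma_e=F$, each $e\in E$ lies in $K$ and is an eigenvector of every component of $Q$.

Suppose that two distinct vectors of $E$ are not orthogonal. They then have equal eigenvalues for each component, so $Q$ is invariant under the rotations of their plane. The Jacobian of $Q|_K$ is then singular everywhere, which contradicts Sard's theorem.

Hence $E$ extends to a basis. In this basis $P_t$, $t\in\Omega$, has the normal fan of a box, so it is a box. The limit argument in the proof of Theorem 2.1 extends this to $T$. The functions $b_i$ and $-a_i$ are of the form $H(\cdot,\alpha)$, so they are concave. □

## 3 Polynomial changes of variables

In this section we show that every group allowed by Theorem 2.1 occurs. The usual generating invariants do not suffice. For instance, $(x_1^2+x_2^2,\ x_1^2x_2^2)$ has the nonconvex image $\{t: t_1\ge0,\ 0\le4t_2\le t_1^2\}$.

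**Theorem 3.1** *For every finite reflection group $W$ on $\mathbb R^n$ there is a proper convexifying polynomial map $F:\mathbb R^n\to\mathbb R^n$ whose fibers are the orbits of $W$.*

The construction follows a flow that pushes points away from the reflecting hyperplanes. For permutations, its vector field is the repulsion term of Dyson's Brownian motion [18]. We keep $n-1$ polynomial first integrals of the flow and choose the last coordinate to be very flat at the hyperplanes.

*Proof* We may assume that $W$ is orthogonal. We may also assume that it fixes no nonzero vector, since the identity map can be used on the fixed space. Fix a chamber $C$, and let $a_1,\dots,a_N$ be the unit normals of the reflecting hyperplanes that are positive on $C$. Set

$$\rho=\|x\|^2,\qquad\Delta=\prod_{i=1}^Na_i^\top x,\qquad\xi=\nabla\log|\Delta|=\sum_{i=1}^N\frac{a_i}{a_i^\top x}.$$

We use the following facts [12, Chapter 3]. The invariant polynomials separate orbits. They are freely generated by homogeneous polynomials $\rho,p_2,\dots,p_n$, where $p_j$ has degree $d_j$ and $2\le d_j\le N+1$. The Jacobian determinant of any such system of generators is a nonzero multiple of $\Delta$. Finally, $\Delta$ is the alternating polynomial of least degree, so it is harmonic.

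*Step 1: coordinates adapted to the flow.* Let $\partial=\frac1{2N}\xi^\top\nabla$. If $p$ is an invariant polynomial, then $a_i^\top\nabla p$ vanishes on $a_i^\perp$. So $\partial$ preserves invariant polynomials and lowers degrees by two. Also $\partial\rho=1$. The finite sums

$$u_j=\sum_{k\ge0}\frac{(-\rho)^k}{k!}\,\partial^kp_j,\qquad j=2,\dots,n,$$

are homogeneous of degree $d_j$, satisfy $\partial u_j=0$, and agree with $p_j$ modulo $\rho$. Hence $\Theta=(\rho,u)$ is again a system of generators. It is a diffeomorphism on $C$, and in these coordinates $\partial=\partial/\partial\rho$. Write $\Delta^2=\delta(\rho,u)$. Subscripts $\rho$ and $u$ will denote partial derivatives.

Since $\Delta$ is harmonic, $\|\xi\|^2=-\operatorname{div}\xi=\sum_i(a_i^\top x)^{-2}$. Therefore, on $C$,

$$\gamma:=\frac{\delta_\rho}{\delta}=\frac1N\sum_i(a_i^\top x)^{-2}\ge\frac1\rho,\qquad|\partial\log(a_i^\top x)|\le\frac{\|\xi\|}{2N\,a_i^\top x}\le\frac\gamma2.\tag{10}$$

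Along the flow of $\xi/2N$, $\delta$ increases and $\rho$ grows at unit speed. So the flow stays in $C$ for all positive times, and $\Theta(C)$ is stable under increasing $\rho$.

At a maximizer of $\Delta$ on the unit sphere in $C$ we have $\xi=Nx$. Euler's identity and $\partial u_j=0$ give $u=0$ there. Thus $(1,0)$ belongs to the open set $\Theta(C)$. By homogeneity,

$$\Theta(C)=\{(\rho,u):\ \rho>b(u)\}$$

for a finite function $b\ge0$ on $\mathbb R^{n-1}$.

As a polynomial in $\rho$, $\delta$ has degree $N$ and constant leading coefficient $\delta_0=\delta(1,0)>0$. The closure $\Theta(\bar C)$ is also stable under increasing $\rho$, and $\delta$ vanishes on $\Theta(\bar C)\setminus\Theta(C)$. Since $\delta(\cdot,u)$ has finitely many zeros, $\Theta(\bar C)=\{\rho\ge b(u)\}$.

*Step 2: the map.* For $\Lambda>0$ and a positive integer $q$, both chosen below, let

$$s(\rho,u)=\int_0^\rho(r+\|u\|^2)\,\delta(r,u)^6\,dr+\Lambda(1+\|u\|^2)^q,\qquad F=(s,u)\circ\Theta.\tag{11}$$

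This is a polynomial map. We have $s_\rho>0$ on $\Theta(C)$, and $s\to\infty$ as $\rho\to\infty$, uniformly for bounded $u$. Hence $F$ is proper and its fibers are the orbits. It maps $\bar C$ homeomorphically onto

$$D=\{(s,u):\ s\ge B(u)\},\qquad B(u)=s(b(u),u).$$

Let $m$ be one of the functions $\omega_1^\top x,\dots,\omega_n^\top x,\ \Delta^2$ on $C$, where the $\omega_i$ generate $\bar C$. Write $m=\mu(s,u)$. We will choose $\Lambda$ and $q$ so that $\nabla^2\mu\preceq0$ for each of these finitely many functions.

For $m=\omega_i^\top x$, the derivative $m_\rho$ is a nonzero nonnegative combination of the functions $1/a_j^\top x$. For $m=\Delta^2$ it is $\gamma\delta$. In both cases (10) gives

$$m_\rho>0,\qquad m_{\rho\rho}\le2\gamma\,m_\rho.\tag{12}$$

We have $\mu_s=m_\rho/s_\rho>0$. By the chain rule, $\nabla^2\mu\preceq0$ is equivalent to

$$M:=\nabla^2s-\frac{s_\rho}{m_\rho}\nabla^2m\succeq0,\tag{13}$$

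where the Hessians are taken in $(\rho,u)$.

*Step 3: proof of (13).* Put

$$A=6N,\quad U=1+\|u\|^2,\quad\psi=\rho+\|u\|^2,\quad\vartheta=\delta/\rho^N\in(0,1],\quad\eta=\max_j\rho^{-d_j/2}.$$

Then $s_\rho=\psi\vartheta^6\rho^A$. Below, $\kappa$ denotes constants that depend only on $W$ and the chosen generators. By (10) and (12),

$$M_{\rho\rho}=s_\rho\Big(\frac1\psi+6\gamma-\frac{m_{\rho\rho}}{m_\rho}\Big)\ge\frac{s_\rho}\rho>0.$$

This settles the case $n=1$. For $n>1$ we also have

$$M_{u\rho}=s_\rho\Big(\frac{2u}\psi+\frac{6\delta_u}\delta-\frac{m_{u\rho}}{m_\rho}\Big).$$

By Cramer's rule, the second derivatives of $m$ in $(\rho,u)$ are polynomials in $x$ divided by $\Delta^3$. On the unit sphere, $m_\rho\ge\delta/\kappa$. Homogeneity now gives, throughout $C$,

$$\frac{\|\delta_u\|}\delta+\frac{\|m_{u\rho}\|}{m_\rho}\le\kappa\vartheta^{-3}\eta,\qquad\frac{\|m_{uu}\|}{m_\rho}\le\kappa\vartheta^{-3}\rho\eta^2.$$

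The Schur complement of $M_{\rho\rho}$ in $M$ is $s_{uu}-S$, where

$$S=\frac{s_\rho}{m_\rho}m_{uu}+\frac{M_{u\rho}M_{u\rho}^\top}{M_{\rho\rho}}.$$

The preceding bounds yield

$$\|S\|\le\kappa\rho s_\rho\Big(\frac{\|u\|^2}{\psi^2}+\vartheta^{-6}\eta^2\Big)\le\kappa\rho^{A+1}\Big(\frac{\|u\|^2}\psi+\psi\eta^2\Big)\le\kappa(1+\rho^A)U.$$

The last step uses $d_j\ge2$ when $\rho\ge1$, and $d_j\le A+1$ when $\rho\le1$.

Next we bound $s_{uu}$ from below. Because $d_j\ge2$, a monomial of $\delta^6$ of degree $k$ in $u$ has degree at most $A-k$ in $\rho$. So the $u$-Hessian of the integral in (11) equals $\kappa_0\rho^{A+1}I$, with $\kappa_0=2\delta_0^6/(A+1)$, plus a polynomial matrix of degree at most $A$ in $\rho$. Hence, for an integer $k_0\ge1$ independent of $\Lambda$ and $q$,

$$s_{uu}-S\succeq\big[\kappa_0\rho^{A+1}-\kappa(1+\rho^A)U^{k_0}+2q\Lambda U^{q-1}\big]I.$$

Distinguishing whether or not $\kappa_0\rho\ge\kappa U^{k_0}$, we find a constant $\kappa_1$ with

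$$\kappa(1+\rho^A)U^{k_0}\le\kappa_0\rho^{A+1}+\kappa_1U^{k_0(A+1)}.$$

The choice $q=k_0(A+1)+1$ and $\Lambda=\kappa_1$ proves (13).

*Step 4: conclusion.* Take first $m=\Delta^2$. For fixed $u$, $\mu$ increases from $0$ to $\infty$ as $s$ increases from $B(u)$. So for $\varepsilon>0$ the level set $\{\mu=\varepsilon\}$ is the graph of a smooth function $B_\varepsilon$ on $\mathbb R^{n-1}$. Differentiating $\mu(B_\varepsilon(u),u)=\varepsilon$ twice, and using $\mu_s>0$ and $\nabla^2\mu\preceq0$, shows that $B_\varepsilon$ is convex. As $\varepsilon\to0$, $B_\varepsilon\to B$ pointwise. Thus $D$ is convex.

Now take $m=\omega_i^\top x$. The function $\mu$ is concave on the interior of $D$, and on all of $D$ by continuity. By (4), every $H(\cdot,\alpha)$ is a nonnegative combination of these functions. So $F$ is convexifying. □

**Remark 3.1** Let $W$ be the permutation group, and let $\lambda(Y)$ be the ordered eigenvalues of a symmetric matrix $Y$. Then $F(\lambda(Y))$ is polynomial in the entries of $Y$. The maximum of $Z\bullet Y$ over matrices $Y$ with a given spectrum is $\lambda(Z)^\top\lambda(Y)$ [10]. Hence this map is also convexifying, and (3) applies to it.

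The general construction has high degree. The following examples have degree four.

**Example 3.1** Let $F(x)=\big((x_1^2-x_2^2)^2,\ 4x_1^2x_2^2\big)$. Its image is $\mathbb R^2_+$, and its fibers are the orbits of the symmetry group of the square. A generic $P_t$ is an octagon, so $F$ is not of the form (2) in any linear coordinates. On the closed chamber $x_1\ge x_2\ge0$,

$$2x_1^2=\sqrt{t_1+t_2}+\sqrt{t_1},\qquad(x_1+x_2)^2=\sqrt{t_1+t_2}+\sqrt{t_2}.$$

Thus $x_1$ and $x_1+x_2$ are concave in $t$, and $F$ is convexifying. For convex $h$ and convex $T\subseteq\mathbb R_+^2$,

$$\begin{aligned}Conv_{h\circ F,X}(x)=\inf_{t\in T}\ &h(t)\\&2x_i^2\le\sqrt{t_1+t_2}+\sqrt{t_1},\qquad i=1,2,\\&(x_1\pm x_2)^2\le\sqrt{t_1+t_2}+\sqrt{t_2}.\end{aligned}$$

For linear $h$ and polyhedral $T$ this is a second-order cone program.

**Example 3.2** Let $F(x)=\big(\|x\|^4,\ x_1^3-3x_1x_2^2\big)$. Its image $\{t_1\ge0,\ |t_2|\le t_1^{3/4}\}$ is convex, and its fibers are the orbits of the symmetry group of the equilateral triangle. Take the chamber of polar angles in $(0,\pi/3)$. There $x_1>\|x\|/2$ and

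$$t_2=g(x_1,t_1):=4x_1^3-3x_1\sqrt{t_1}.$$

On this region $g$ has positive first and second derivatives in $x_1$, and

$$\det\nabla^2g=18x_1^2\|x\|^{-6}-\tfrac94\|x\|^{-4}>0.$$

Hence $x_1$ is concave in $t$. The other generator of the chamber gives the same function with $t_2$ replaced by $-t_2$. So $F$ is convexifying, and a generic $P_t$ is a hexagon.

## 4 General block-separable problems

When a map is not convexifying, one might hope to compute the envelopes by another method. We show that this is NP-hard once several blocks are coupled.

Fix a proper polynomial map $F:\mathbb R^n\to\mathbb R^k$ with rational coefficients. Assumption 2.1 is not needed here. An instance consists of a number $r$ of blocks $x^j\in\mathbb R^n$, rational vectors $\mu_j\in\mathbb R^k$ and a rational polytope $T\subseteq\mathbb R^{kr}$ given by linear inequalities. It defines

$$f(x)=\sum_{j=1}^r\mu_j^\top F(x^j),\qquad X=\{x:\ (F(x^1),\dots,F(x^r))\in T\}.\tag{14}$$

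The reduction below extracts a binary variable from a failure of convexity along a segment, an idea used in [19] for constraint satisfaction.

**Theorem 4.1** *If $F$ is convexifying, then $\mathcal K=\{(x,t): x\in P_t\}$ is convex and, for every instance (14),*

$$Conv_{f,X}(x)=\inf\Big\{\sum_j\mu_j^\top t^j:\ t\in T,\ (x^j,t^j)\in\mathcal K,\ j=1,\dots,r\Big\}.$$

*Otherwise it is NP-hard to decide, given an instance and rational $x$ and $\zeta$, whether $Conv_{f,X}(x)\le\zeta$.*

*Proof* A product of convexifying maps is convexifying. The first claim is Proposition 2.1 applied to $T\cap F(\mathbb R^n)^r$.

Suppose that $F$ is not convexifying. Extend $H(\cdot,\alpha)$ by $-\infty$ outside $F(\mathbb R^n)$. By properness it is upper semicontinuous, and for some $\alpha$ it is not concave. It then lies strictly below one of its chords on a nonempty relatively open subset of a segment. Let $t^0,t^1$ be the endpoints of a component of this subset. At these two points the function is finite and not below the chord. So it lies strictly below the new chord on the open segment $(t^0,t^1)$.

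Let $y^i$ attain $H(t^i,\alpha)$, and define

$$\tau(y)=\frac{(t^1-t^0)^\top(F(y)-t^0)}{\|t^1-t^0\|^2},\qquad\varphi(y)=\alpha^\top\big[(1-\tau(y))y^0+\tau(y)y^1-y\big].$$

On $F^{-1}([t^0,t^1])$ we have $\varphi\ge0$, with strict inequality where $0<\tau<1$. These are first-order conditions on $\alpha,y^0,y^1$ with rational coefficients. By the Tarski–Seidenberg principle [20], we may take these vectors to be real algebraic. They depend only on $F$.

Round $\alpha,y^0,y^1$ to rational vectors within a small distance $\varepsilon$. Define $\tilde t^i=F(\tilde y^i)$, $\tilde\tau$ and $\tilde\varphi$ from the rounded data. Then $\tilde\tau(\tilde y^i)=i$ and $\tilde\varphi(\tilde y^i)=0$.

By properness, the sets $Y=F^{-1}([\tilde t^0,\tilde t^1])$ lie in a fixed compact ball. On this ball, the Łojasiewicz inequality [20] bounds $\max\{-\varphi,0\}$ by a constant times a positive power of the distance from $F(y)$ to $[t^0,t^1]$. Together with compactness, this gives constants $\kappa,\nu,\gamma_0>0$ such that, for all small $\varepsilon$,

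$$\tilde\varphi\ge-\kappa\varepsilon^\nu\ \text{ on }Y,\qquad\tilde\varphi\ge2\gamma_0\ \text{ on }Y\cap\{\tfrac13\le\tilde\tau\le\tfrac23\}.\tag{15}$$

We reduce from the NP-complete problem of two-coloring $\{1,\dots,r\}$ so that no triple in a given list is monochromatic [21]. Choose $\varepsilon$ with $r\kappa\varepsilon^\nu\le\gamma_0$, which requires $O(\log r)$ bits. Define $X$ by $x^j\in Y$ for all $j$ and

$$1\le\tilde\tau(x^a)+\tilde\tau(x^b)+\tilde\tau(x^c)\le2\qquad\text{for each listed triple }(a,b,c).$$

Let $f=\sum_j\tilde\varphi(x^j)$. This has the form (14) up to an affine function of $x$, which only shifts the envelope. Let every block of $\bar x$ equal $(\tilde y^0+\tilde y^1)/2$.

If a valid coloring exists, then it and its complement give two points of $X$ with value $0$ and midpoint $\bar x$. So $Conv_{f,X}(\bar x)\le0$.

If none exists, every point of $X$ has a block with $\tilde\tau\in[\frac13,\frac23]$, since otherwise rounding $\tilde\tau$ would give a valid coloring. By (15), $f\ge\gamma_0$ on $X$. So $Conv_{f,X}(\bar x)\ge\gamma_0$. □

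**Corollary 4.1** *Let $k=n$, let $\det DF$ not vanish identically, and let a function $\rho$ as in Assumption 2.1 exist. If $\mathrm P\ne\mathrm{NP}$ and the decision problem of Theorem 4.1 is solvable in polynomial time, then all nonempty fibers of $F$ are translated orbits of one finite reflection group.*

*Proof* By Theorem 4.1, $F$ is convexifying. Apply Theorem 2.1 with $f=0$ and $T=F(\mathbb R^n)$. □

**Example 4.1** Let the objective and the constraints be linear, with arbitrary signs, in the quantities $x_j^4+y_j^4$ and $x_j^2y_j^2$, $j=1,\dots,r$. By Example 3.1, the envelope is the value of a second-order cone program with $O(r)$ cones. If $x_j^4+y_j^4$ is replaced by $x_j^2+y_j^2$, the fibers do not change. The image, however, is no longer convex, and evaluating the envelope becomes NP-hard.

## 5 Conclusions and future work

Under Assumption 2.1, a change of variables can reveal convexity for all linear terms only if its feasible fibers are translated orbits of a finite reflection group. Every such group is realized by a polynomial map, and the envelope is then given by (5). The separable problems of [1] correspond to sign changes. For the block-separable polynomial classes (14), the substitution gives all envelopes unless evaluating them is NP-hard.

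Three questions remain open. We do not know whether the function $\rho$ can be dispensed with if only the extreme points of the fibers are to be described. The structure theorem does not cover maps whose fibers have positive dimension, such as those of Remark 3.1. Finally, for use in global optimization codes it would be valuable to find, for each group, convexifying maps of low degree with small conic representations, as in Example 3.1.
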